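# The Exact Overfitting of Maximally Correlated PCA with a Fixed Number of Samples per Bin

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximally Correlated Principal Component Analysis (MCPCA) handles a continuous feature by sorting its samples into bins of equal count. With one sample per bin it fits any data perfectly. We determine what it computes with $m$ samples per bin as the sample size grows. For $p$ variables with a bounded copula density, the entire set of feasible sample covariance matrices converges to a set with a single-letter description. This gives the limit of sample MCPCA for every number $q$ of components.

For $q=1$ the limit has a closed form. A population value $\rho$ is inflated by exactly $\rho(p-\rho)/(m(\rho-1))$ if $(m-1)(\rho-1)^2>p-1$. Otherwise the limit is the same as for independent variables. For general $q$ we find the limit under independence and the threshold for a perfect fit. We also show that consistency holds when $m$ and the number of bins tend to infinity, however slowly. The proof combines an entropy inequality with a message passing construction.

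## 1 Introduction

Let $X=(X_1,\dots,X_p)$ be a random vector. Let $\mathcal K_X$ be the set of covariance matrices of $(\phi_1(X_1),\dots,\phi_p(X_p))$, where each $\phi_i(X_i)$ has mean zero and variance one. Feizi and Tse [1] define MCPCA as the optimization

$$\rho_q^*=\sup_{K\in\mathcal K_X}\|K\|_{(q)},\qquad \|K\|_{(q)}=\sum_{r=1}^q\lambda_r(K).\tag{1.1}$$

For $p=2$, the number $\rho_1^*-1$ is the maximal correlation of $X_1$ and $X_2$.

As observed in [1, Section 5.4], the empirical version of (1.1) is degenerate for continuous data, since all columns of the data matrix can be transformed into the same vector. The implementation in [1, Section 5.5] therefore cuts each sorted column into bins holding the same number $m$ of samples, and solves the resulting discrete problem. The choice $m=1$ is the degenerate one. A fixed number of bins gives a problem on a fixed alphabet, where the law of large numbers applies.

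We ask what lies between these two cases. *How much variance does sample MCPCA explain with $m$ samples per bin, and when do its transformations reflect the population?*

Our results are as follows.

- We identify the limit of the feasible set, and hence the limit $\rho_q^{(m)}$ of the optimal value for every $q$ (Theorem 1). The density need not be smooth.
- We bound $\rho_q^{(m)}$ on both sides in terms of $\rho_q^*$ (Theorem 2).
  - The upper bound is attained by independent variables.
  - For every positive density, the limiting fit is perfect exactly when $q\ge p(1-1/m)$.
- When $\rho_q^*<p$ and the number of bins grows, sample MCPCA is consistent if and only if $m\to\infty$ (Corollary 2).
- For $q=1$ we obtain a closed form with a phase transition (Theorem 3). Above the transition, two fixed bin sizes suffice to remove the bias.

### 1.1 Prior Work

The objective (1.1) also appears in Koyak [2] and in the literature on optimal scaling [3]. Work on estimating optimal transformations has concentrated on regimes where the estimate is consistent [1, 4, 5]. Bins of fixed size are classical in sliced inverse regression [6], but there only one variable is binned.

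The closest results concern extreme eigenvalues, which correspond to $q=1$. For independent features the bins form a random regular hypergraph, and our value is the familiar Ramanujan bound [7, 8, 9]. For regular graphs with finitely many planted communities, Banks, Mohanty and Raghavendra [10] showed that outlying eigenvalues appear above the Kesten–Stigum threshold, and conjectured their number. The recent preprint [11] treats strong convergence and the outliers of that model by the polynomial method. For $p=2$, the formula of Theorem 3 coincides with that of Bao, Hu, Pan and Zhou [12] for canonical correlations of Gaussian vectors with dimension ratios $1/m$.

These results do not cover rank bins of dependent continuous variables. Such bins are not Gaussian, and they are not exchangeable within finitely many classes. Moreover, for $q\ge2$ the problem is nonconvex and is not an eigenvalue problem for a fixed matrix.

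Our proof borrows several ideas. Lemma 3 is a conditional form of the first moment count behind Bowen's $f$-invariant [13]. Backhausz and Szegedy [14] combined such counts with Gaussian smoothing to study eigenvectors, taking the eigenvalue bound of [7] as an input. Austin [15] derived norm bounds for random unitary matrices from annealed entropy, and his argument also adds a small multiple of a test object to noise. The operator in Lemma 5 is a Bethe Hessian [16]. The duality in Lemma 6 is related to that of quantum state discrimination [17]. Section 6 uses a linear recursion of Kesten–Stigum type.

### 1.2 Notation

We write $\theta=1-1/m$ and $[k]=\{1,\dots,k\}$. The Euclidean norm is $|\cdot|$, the all-ones vector is $\mathbf 1$, and $C^{\odot2}$ is the entrywise square of $C$. The standard normal law is $\gamma$. Relative entropy and mutual information are denoted by $\mathrm{KL}$ and $I(\cdot\,;\cdot)$. We often use the Cauchy–Schwarz bound

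$$u^TS^{-1}u\ge u_i^2/S_{ii},\qquad S\succ0.\tag{1.2}$$

## 2 Sample MCPCA with Bins of Fixed Size

### 2.1 Problem Formulation

Throughout, $p\ge2$ is fixed, the marginals of $X$ are continuous, and its copula has a bounded density. For example, $X$ may have any bounded density on a box with marginal densities bounded away from zero. Applying the marginal distribution functions changes neither $\mathcal K_X$ nor the ranks. We therefore assume that $X$ has uniform marginals and a density $f\le M$ on $[0,1]^p$.

Let $x_1,x_2,\dots$ be independent copies of $X$, and let $m$ divide $n$. For each feature $i$, sort the first $n$ samples by their $i$-th coordinate and cut the list into consecutive bins of size $m$. The set of bins is $V=[p]\times[n/m]$. Let $v_i(s)$ be the bin of feature $i$ that contains sample $s$. For $\phi\in\mathbb R^V$ put

$$\phi[s]=\big(\phi(v_1(s)),\dots,\phi(v_p(s))\big)^T,\qquad K(\phi)=\frac1n\sum_{s=1}^n\phi[s]\phi[s]^T.$$

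The feasible set and the optimal value of sample MCPCA are

$$\hat{\mathcal K}_{n,m}=\Big\{K(\phi):\sum_s\phi[s]=0,\ K(\phi)_{ii}=1\text{ for all }i\Big\},\qquad \hat\rho_q(n,m)=\max_{K\in\hat{\mathcal K}_{n,m}}\|K\|_{(q)}.$$

Except in Corollary 2, $m\ge2$ is fixed.

### 2.2 The Limit of the Feasible Set

**Definition 1.** Let $\psi=\psi(X)\in\mathbb R^p$ be square integrable with mean zero, and let $B\in\mathbb R^{p\times p}$. Put

$$K=\mathbb E[\psi\psi^T]+BB^T,\qquad g_i=\mathbb E[\psi_i\mid X_i].$$

The pair $(\psi,B)$ is *admissible* if

$$B_{ii}^2\ge\theta\,\big(K_{ii}-\mathbb E g_i^2\big),\qquad 1\le i\le p.\tag{2.1}$$

Let $\mathcal K_X^{(m)}$ be the set of matrices $K$ with unit diagonal that arise from admissible pairs.

Each $\psi_i$ may depend on all of $X$. The matrix $K$ is the covariance of $\psi+B\xi$, where $\xi\sim N(0,I)$ is independent of $X$. Condition (2.1) says that $\xi_i$ accounts for at least a fraction $\theta$ of the variance of the $i$-th coordinate that $X_i$ leaves unexplained. An equivalent form is

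$$B_{ii}^2\ge(m-1)\Big(\mathbb E(\psi_i-g_i)^2+\sum_{j\ne i}B_{ij}^2\Big).\tag{2.2}$$

Admissibility is preserved by the scaling $(\psi,B)\mapsto(D\psi,DB)$ with $D$ diagonal.

**Theorem 1.** *The set $\mathcal K_X^{(m)}$ is compact. As $n\to\infty$, its Hausdorff distance from $\hat{\mathcal K}_{n,m}$ tends to zero in probability.*

**Corollary 1.** *For every $q$, in probability,*

$$\hat\rho_q(n,m)\to\rho_q^{(m)}:=\max_{K\in\mathcal K_X^{(m)}}\|K\|_{(q)}.$$

Theorem 1 is proved in Sections 4–6. We first derive its consequences.

## 3 Basic Properties of the Limiting Value

### 3.1 A General Rank Constraint

For $0\le x\le p$ define

$$U_m(x)=\begin{cases}\frac1m\big(\sqrt{(m-1)x}+\sqrt{p-x}\big)^2,&x\le\theta p,\\ p,&x\ge\theta p.\end{cases}$$

Equivalently, $\arcsin\sqrt{U_m(x)/p}=\min\{\pi/2,\ \arcsin\sqrt{x/p}+\arcsin m^{-1/2}\}$.

**Theorem 2.** *Let $1\le q<p$.*

*(i) $\rho_q^*+(p-\rho_q^*)/m\le\rho_q^{(m)}\le U_m(\rho_q^*)$.*

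*(ii) $\rho_q^{(m)}\ge U_m(q)$, with equality if the variables are pairwise independent.*

*(iii) If $f>0$ almost everywhere, then $\rho_q^{(m)}=p$ if and only if $q\ge\theta p$.*

For example, with $20$ independent features and $10$ samples per bin, the first component explains about $27\%$ of the variance in the limit. Its population share is $5\%$.

**Proof.** If $K$ is the Gram matrix of $\Phi_1,\dots,\Phi_p\in L^2$, then $\|K\|_{(q)}$ is the maximum of $\sum_i\|\Pi\Phi_i\|^2$ over orthogonal projections $\Pi$ of rank at most $q$. We apply this to $\Phi=\psi+B\xi$.

For the upper bound in (i), let $K\in\mathcal K_X^{(m)}$ and let $\Phi_i'$ be $g_i+B_{ii}\xi_i$ scaled to unit variance. By (2.1),

$$\mathbb E[\Phi_i\Phi_i']=(\mathbb Eg_i^2+B_{ii}^2)^{1/2}\ge\sqrt\theta.$$

Hence the angle between $\Phi$ and $\Phi'$ in $(L^2)^p$ is at most $\arcsin m^{-1/2}$. The covariance of $\Phi'$ has the form $DK_0D+I-D^2$, with $K_0\in\mathcal K_X$ and diagonal $0\preceq D\preceq I$. This is the mean of $EK_0E$, where $E$ is a diagonal matrix of independent signs with mean $D$. Its Ky Fan norm is therefore at most $\rho_q^*$. The triangle inequality for the angle to the subspace $(\operatorname{range}\Pi)^p$ gives the bound.

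For the lower bound, take population transformations $\phi_i$ and an optimal $\Pi$ with range in their span. Choose unit vectors $u_i$ in this range with $\mathbb E[u_i\phi_i]=\|\Pi\phi_i\|$. Put $g_i=\mathbb E[u_i\mid X_i]$ and $h_i=\mathbb Eg_i^2\ge\|\Pi\phi_i\|^2$. Take

$$\psi_i=g_i+\frac{u_i-g_i}{m},\qquad B\text{ diagonal},\qquad B_{ii}^2=\frac{(m-1)(1-h_i)}{m^2}.$$

Then (2.2) holds with equality, and $\mathbb E\Phi_i^2=\mathbb E[\Phi_iu_i]=1/m+\theta h_i$. After scaling to unit variance we have $\|\Pi\Phi_i\|^2\ge1/m+\theta h_i$. Sum over $i$ and optimize the $\phi_i$.

For (ii), let $W$ be a projection of rank $q$ with constant diagonal $q/p$, which exists by the Schur–Horn theorem. Put $u=U_m(q)$, $\psi=0$ and

$$B=\sqrt{u/q}\;W+\sqrt{(p-u)/(p-q)}\;(I-W).$$

Then $BB^T$ has unit diagonal and Ky Fan norm $u$. Also

$$B_{ii}=\cos\big(\arcsin\sqrt{u/p}-\arcsin\sqrt{q/p}\big)\ge\sqrt\theta,$$

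so the pair is admissible. Under pairwise independence $\rho_q^*=q$, and (i) gives equality.

For (iii), sufficiency follows from (ii). For necessity we show that every $K\in\mathcal K_X^{(m)}$ has nullity at most $p/m$. Let $S=\{i:B_{ii}\ne0\}$. For $i\notin S$, (2.2) shows that row $i$ of $B$ vanishes and $\Phi_i=g_i$. These $g_i$ are orthonormal for Lebesgue measure, so they are linearly independent under $f$. A null vector of $K$ is thus determined by its coordinates in $S$, and these form a linear relation among the rows of $B$ indexed by $S$.

Scale those rows to unit length. By (2.2) their diagonal entries have modulus at least $\sqrt\theta$. The resulting matrix has nuclear norm at least $|S|\sqrt\theta$ and Frobenius norm $\sqrt{|S|}$, so its rank is at least $\theta|S|$. The nullity of $K$ is at most $|S|/m$. ∎

**Corollary 2.** *Let $m$ vary with $n$, with $n/m\to\infty$, and suppose $\rho_q^*<p$. Then $\hat\rho_q(n,m)\to\rho_q^*$ in probability if and only if $m\to\infty$.*

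**Proof.** If $m$ is constant along a subsequence, the limit there exceeds $\rho_q^*$. This follows from Theorem 2(i) for $m\ge2$, and for $m=1$ the value is $p$.

Now let $m\to\infty$. Continuous transformations are dense in $L^2$, and the bin widths tend to zero uniformly by the Glivenko–Cantelli theorem. Hence $\hat\rho_q(n,m)\ge\rho_q^*-o(1)$.

For the other direction fix $m_0$. Discard the last $n-n_0<m_0$ samples so that $m_0$ divides $n_0$, and form bins of size $m_0$. Given a feasible $\phi$ on the large bins, keep its value on each small bin contained in a large bin, and put zero elsewhere. This changes at most $3m_0$ samples of each large bin, so the mean squared change in each feature is at most $3m_0/m$. Centering and rescaling give $\hat\rho_q(n,m)\le\hat\rho_q(n_0,m_0)+o(1)$. Apply Corollary 1 and Theorem 2(i), and let $m_0\to\infty$. ∎

### 3.2 A Closed Form for the Rank One Constraint

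**Theorem 3.** *Write $\rho=\rho_1^*$. Then*

$$\rho_1^{(m)}=\begin{cases}\dfrac{\big(\sqrt{m-1}+\sqrt{p-1}\big)^2}{m},&(m-1)(\rho-1)^2\le p-1,\\[3mm] \rho+\dfrac{\rho\,(p-\rho)}{m(\rho-1)},&(m-1)(\rho-1)^2>p-1.\end{cases}$$

**Corollary 3.** *In the second case, $2\hat\rho_1(n,2m)-\hat\rho_1(n,m)\to\rho_1^*$ in probability along multiples of $2m$.*

**Proof of Theorem 3.** Let $(\psi,B)$ be admissible and let $C\succ0$ have unit diagonal. Applying (1.2) to the columns of $B$ gives

$$\operatorname{Tr}(C^{-1}BB^T)\ge\sum_iB_{ii}^2\ge\theta\big(\operatorname{Tr}K-\mathbb E|g|^2\big).\tag{3.1}$$

Expanding $\mathbb E(\psi-\theta Cg)^TC^{-1}(\psi-\theta Cg)\ge0$ gives

$$\mathbb E\,\psi^TC^{-1}\psi\ge2\theta\,\mathbb E|g|^2-\theta^2\,\mathbb E\,g^TCg.\tag{3.2}$$

Take $C=(1-t)I+t\mathbf 1\mathbf 1^T$ with $0<t<1$, and define

$$\Lambda(t)=\frac{(1+(p-1)t)(1+(m-1)t)}{mt}.$$

The sum of (3.1) and (3.2) rearranges to

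$$\Lambda(t)\operatorname{Tr}K-\mathbf 1^TK\mathbf 1\ge\theta^2(1-t)(1+(p-1)t)\Big[\Big(1+\frac1{(m-1)t}\Big)\mathbb E|g|^2-\mathbb E\Big(\sum_ig_i\Big)^2\Big].\tag{3.3}$$

Put $t_c=((m-1)(p-1))^{-1/2}$ and $t_*=1/((m-1)(\rho-1))\in(0,\infty]$. The two values in the theorem are $\Lambda(t_c)$ and $\Lambda(t_*)$, and the second case is $t_*<t_c$.

Since $\mathbb E(\sum_ig_i)^2\le\rho\,\mathbb E|g|^2$, the bracket in (3.3) is nonnegative for $t\le t_*$. Given a matrix in $\mathcal K_X^{(m)}$, scale its pair by the entries of a unit leading eigenvector. Then $\operatorname{Tr}K=1$ and $\mathbf 1^TK\mathbf 1$ is the leading eigenvalue. Hence $\rho_1^{(m)}\le\Lambda(\min\{t_c,t_*\})$. The minimum equals one only when $m=p=2$, and then the bound $\Lambda(1)=p$ is trivial.

In the first case Theorem 2(ii) gives equality. Consider the second case. The conditional expectations between different features are Hilbert–Schmidt operators, because $f$ is bounded. As $\rho>1$, there are mean zero functions $g_i(X_i)$, not all zero, with $\mathbb E[\sum_jg_j\mid X_i]=\rho g_i$.

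Take $t=t_*$ and $\psi=\theta Cg$. Then $\mathbb E[\psi_i\mid X_i]=g_i$, and no $\psi_i$ is identically zero. Since $(m-1)(p-1)t^2<1$, the system

$$\sigma_i=(m-1)\Big(\mathbb E(\psi_i-g_i)^2+t^2\sum_{j\ne i}\sigma_j\Big)$$

has a nonnegative solution. With $B=C\operatorname{diag}(\sqrt{\sigma_i})$, equality holds in (2.2), (3.1) and (3.2), and the bracket in (3.3) vanishes. Scaling $K$ to unit diagonal gives a matrix in $\mathcal K_X^{(m)}$ with leading eigenvalue at least $\Lambda(t_*)$. ∎

**Remark 1.** The threshold also governs what is learned. In Section 5, $g_i$ arises as a subsequential weak limit of the fitted transformation of feature $i$. Suppose $(m,p)\ne(2,2)$, and weight the optimal transformations by their loadings. At an optimum the left side of (3.3) vanishes for $t=\min\{t_c,t_*\}$.

Strictly below the threshold this forces $g=0$. Each weighted transformation is then asymptotically uncorrelated with every fixed continuous function of its feature. Above the threshold it forces $\mathbb E(\sum_i g_i)^2=\rho\,\mathbb E|g|^2$. Here $g\ne0$, since otherwise (3.3) would bound the value by $\Lambda(t_c)<\Lambda(t_*)$. Thus $g$ is a population optimizer.

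## 4 Properties of the Bin Graph

Let $\mathcal G_n$ be the bipartite graph joining each sample to its $p$ bins. Let $\mathbb T$ be the infinite tree in which each sample has one bin of each feature and each bin has $m$ samples. Fix a root sample $o$ of $\mathbb T$. For use in Section 6, give all bins independent uniform signs $\zeta_v$.

### 4.1 Comparison with a Piecewise Constant Density

Let $k$ be a power of two. The *label* of $x\in[0,1]^p$ is $\omega(x)=(\lceil kx_i\rceil)_{i\le p}$. A *stripe* is the set of samples with a given value of one coordinate $\omega_i$. At most $pk$ bins meet more than one stripe of their own feature.

Let $f_k$ be the average of $f$ on each cell of constant label, and let $\mathbb Q_k$ denote sampling from $f_k$. Under $\mathbb Q_k$, given the labels, the orders within the $pk$ stripes are independent and uniform. Put

$$\Delta_k=\mathrm{KL}(f\|f_k)+\frac1k=\int f\log f-\int f_k\log f_k+\frac1k.$$

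By martingale convergence and the bound on $f$, we have $\Delta_k\to0$.

**Lemma 1.** *Let $E_n$ be events determined by the first $n$ samples and the signs. If $\mathbb Q_k(E_n)\le e^{-n\Delta_k+o(n)}$, then under $f$ only finitely many $E_n$ occur, almost surely.*

**Proof.** By the law of large numbers, the likelihood ratio $\prod_{s\le n}f(x_s)/f_k(x_s)$ is eventually at most $e^{n(\Delta_k-1/(2k))}$. The probability that this bound and $E_n$ both hold is at most $e^{-n/(2k)+o(n)}$, which is summable. ∎

Label $\mathbb T$ as follows. The root label has the law of $\omega(X)$. When a bin of feature $i$ is entered from a sample with label $w$, its other samples receive independent labels with the law of $\omega(X)$ given $\omega_i(X)=w_i$.

**Lemma 2.** *Given $r,L,\epsilon>0$, the following holds for all large $k$. If $h(s)$ is a function of the labelled and signed ball of radius $r$ around $s$, and $|h|\le L$, then almost surely*

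$$\limsup_n\Big|\frac1n\sum_sh(s)-\mathbb E_{\mathbb T}h(o)\Big|\le\epsilon.$$

*In particular, for every $r$ the fraction of samples whose ball of radius $r$ contains a cycle tends to zero almost surely.*

**Proof.** Under $\mathbb Q_k$, condition on the labels. Exploring the ball of a uniformly chosen sample makes boundedly many draws without replacement from the stripes. So the conditional mean of $n^{-1}\sum_sh(s)$ tends to $\mathbb E_{\mathbb T}h(o)$ whenever the label frequencies tend to the law of $\omega(X)$. Under $f$ they do so almost surely.

A transposition within a stripe, or a change of one sign, changes $\sum_sh(s)$ by at most a constant depending on $r,L,p,m$. By Azuma's inequality, the average deviates from its conditional mean by more than $\epsilon$ with probability at most $2e^{-an}$, where $a>0$ does not depend on $k$. Lemma 1 applies once $\Delta_k<a$. ∎

### 4.2 A Counting Bound

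For random $p$-vectors $W$ and $Y$ define

$$J(W,Y)=\mathrm{KL}\big(P_{W,Y}\,\|\,P_W\otimes\gamma^{\otimes p}\big)-\theta\sum_i\mathrm{KL}\big(P_{W_i,Y_i}\,\|\,P_{W_i}\otimes\gamma\big).\tag{4.1}$$

Cut $\mathbb R$ at the points of $k^{-1}\mathbb Z\cap[-k,k]$, and let $\bar y$ denote the interval containing $y$. For quantized variables, $\gamma$ in (4.1) is replaced by its quantization. For $y\in\mathbb R^V$, let $\nu_y$ be the empirical law of $(\omega(x_s),\overline{y[s]})$ over $s\le n$. We write $J(\nu)$ for (4.1) evaluated at such a law.

**Lemma 3.** *For each $k$, almost surely for all large $n$ and all $\nu$,*

$$\gamma^{\otimes V}\{y:\nu_y=\nu\}\le e^{-n(J(\nu)-\Delta_k)}.$$

**Proof.** Work under $\mathbb Q_k$, condition on the labels, and draw $y\sim\gamma^{\otimes V}$ independently. Write $J(\nu)=D_0-\theta\sum_iD_i$ as in (4.1).

Bins are indexed by rank, so the $(W_i,Y_i)$ marginal of $\nu_y$ depends only on $y$ and the stripe sizes. Fix the letters $\bar y_v$ on the bins that meet several stripes. Matching the marginals of $\nu$ then prescribes the letter counts on the bins inside each stripe. These counts are within $O(1)$ of $1/m$ times the counts over samples. By the method of types, the marginals match with probability at most $\exp(-\frac nm\sum_iD_i+O(\log n))$.

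Given such a $y$, the letters in each stripe are dealt uniformly to its samples. Equivalently, they are drawn independently from $\nu(Y_i\mid W_i)$ and conditioned on having the prescribed counts. The conditioning event has probability at least $n^{-O(1)}$. The conditional relative entropy of $\nu(Y\mid W)$ from $\prod_i\nu(Y_i\mid W_i)$ is $D_0-\sum_iD_i$. So the joint type is $\nu$ with probability at most $\exp(-n(D_0-\sum_iD_i)+O(\log n))$.

Multiplying, the $\mathbb Q_k$-mean of $\gamma^{\otimes V}\{\nu_y=\nu\}$ is at most $e^{-nJ(\nu)+O(\log n)}$, uniformly in $\nu$. Apply Markov's inequality, a union bound over the polynomially many types, and Lemma 1. ∎

### 4.3 Expansion of Small Sets

**Lemma 4.** *For each $\eta\in(0,1)$ there is $\delta>0$ such that, with probability tending to one, every set of $j\le\delta n$ bins covers at least $(m-1-\eta)j$ samples.*

**Proof.** Put $\ell_j=\log(en/j)$. A given set of $j$ spacings of a uniform sample has total length above $a$ with probability

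$$\mathbb P(\mathrm{Bin}(n,a)<j)\le2^je^{-na/2}.$$

Take $a=8j\ell_j/n$. A union bound over features, sets and $j$ gives failure probability at most $p\sum_j(en/j)^{-2j}=o(1)$.

Outside this event, any $j\le\delta n$ bins lie in $j$ intervals, each tagged by a feature, with endpoints in $n^{-1}\mathbb Z$ and total length at most

$$\alpha=10pm\,j\ell_j/n.$$

Choosing the left endpoints and then the lengths shows that there are at most $(c\,\ell_j\,n/j)^j$ such families, where $c=c(p,m)$.

Fix a family, and let $A_i$ be the union of its intervals of feature $i$. The variables

$$N_s=\big(\#\{i:x_{s,i}\in A_i\}-1\big)_+$$

are independent, and $\mathbb P(N_s\ge l)\le M\alpha^{l+1}$ for $l\ge1$. Put $b=j/(n\alpha^2)$. Then $b\alpha\le1$, and $b\ge1$ if $\delta$ is small. Hence $\mathbb E\,b^{N_s}\le1+pMj/n$.

If $j$ bins inside this family cover fewer than $(m-1-\eta)j$ samples, then $\sum_sN_s>(1+\eta)j$. This has probability at most $e^{pMj}b^{-(1+\eta)j}$. Summing over families and sizes gives

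$$\sum_{1\le j\le\delta n}\big[c'(j/n)^\eta\,\ell_j^{\,3+2\eta}\big]^j,$$

where $c'=c'(p,m,M)$. For small $\delta$ every bracket is at most $1/2$. For fixed $j$ the bracket tends to zero. The sum therefore tends to zero. ∎

## 5 Proof of Theorem 1: The Converse

Call the data *regular* along a sequence of sample sizes if all of the following hold:

- the empirical law converges to the law of $X$;
- for every $r$, all but $o(n)$ balls of radius $r$ are trees;
- the conclusions of Lemmas 3 and 4 hold eventually, for each $k$ and each rational $\eta$.

Every sequence of sample sizes has a subsequence along which the data are almost surely regular. It therefore suffices to fix regular data and show that every limit point of matrices in $\hat{\mathcal K}_{n,m}$ belongs to $\mathcal K_X^{(m)}$.

### 5.1 An Inequality for All Transformations

Call a positive definite correlation matrix $C$ *subcritical* if $\theta\lambda_1(C^{\odot2})<1$.

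**Proposition 1.** *Let $\phi=\phi^{(n)}\in\mathbb R^V$. Suppose that $K(\phi)\to K$ and that the empirical law of $(x_s,\phi[s])$ converges weakly to the law of a pair $(X,\Phi)$. Put $\psi=\mathbb E[\Phi\mid X]$ and $g_i=\mathbb E[\Phi_i\mid X_i]$. Then for every subcritical $C$,*

$$\operatorname{Tr}\big((C^{-1}-\theta I)K\big)\ge R(\Phi):=\mathbb E\,\psi^TC^{-1}\psi-\theta\,\mathbb E|g|^2.\tag{5.1}$$

The idea is to construct Gaussian noise on the bins for which Lemma 3 is tight, and then to shift it by a small multiple of $\phi$. For a matrix $T$ indexed by bins, let $T[s]$ be its $p\times p$ block on the bins of sample $s$.

**Lemma 5.** *For subcritical $C$ there are positive definite matrices $\Sigma_n$ on $\mathbb R^V$, bounded in operator norm, such that*

$$\frac1n\sum_s\|\Sigma_n[s]-C\|\to0,\qquad\frac1n\log\det\Sigma_n\to\log\det C.$$

**Proof.** For a symmetric $p\times p$ matrix $A$, define an operator $H_A$ on the bins of $\mathcal G_n$ or $\mathbb T$ by

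$$\langle\phi,H_A\phi\rangle=\sum_s\phi[s]^TA\phi[s].$$

For $S\succ0$ put $A(S)=S^{-1}-\theta\operatorname{diag}(1/S_{ii})$, and write $H=H_{A(C)}$.

*Positivity on $\mathbb T$.* Fix a bin $v$, and assign each sample to its adjacent bin nearest to $v$. The bin $v$ receives $m$ samples, and every other bin receives $m-1$. By (1.2), $H_{A(S)}\succeq0$ for all $S\succ0$.

The derivative of $A(\cdot)$ at $C$ is $E\mapsto-C^{-1}EC^{-1}+\theta\operatorname{diag}(e)$, where $e$ is the diagonal of $E$. If it vanishes, then $E=\theta C\operatorname{diag}(e)C$. This gives $e=\theta C^{\odot2}e$, so $e=0$ and $E=0$. By the inverse function theorem, $A(C)-\epsilon I=A(S)$ for some $\epsilon>0$ and $S\succ0$. Hence $H\succeq\epsilon I$ on $\mathbb T$.

*The inverse on $\mathbb T$.* Let $\Gamma(u)$ be the product of $C_{ij}$ over consecutive bins, of features $i$ and $j$, on the path from $v$ to $u$. Then $\Gamma\in\ell^2$, because the nonnegative matrix $(m-1)(C^{\odot2}-I)$ has spectral radius below one.

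If $s$ is assigned to a bin $u$ of feature $i$, then $\Gamma[s]$ is $\Gamma(u)$ times column $i$ of $C$. So $C^{-1}\Gamma[s]$ equals $\Gamma(u)$ in coordinate $i$ and zero elsewhere. Counting the assigned samples shows that $H\Gamma$ is the indicator of $v$. Hence $H^{-1}[o]=C$.

*The determinant on $\mathbb T$.* Put $\tau(T)=m^{-1}\operatorname{Tr}T[o]$. If $T$ is a polynomial in the operators $H_A$, then $\tau(T)$ is the limit of $1/n$ times the trace of the same polynomial on $\mathcal G_n$. Therefore $\tau$ is a trace on the norm closure of these polynomials, and $\tau(H_AT)=\operatorname{Tr}(A\,T[o])$.

The matrices $C_t=I+t(C-I)$ are subcritical for $0\le t\le1$. With $H_t=H_{A(C_t)}$ we have $H_0=I$ and

$$\frac{d}{dt}\tau(\log H_t)=\tau(H_t'H_t^{-1})=\operatorname{Tr}\big((C_t^{-1})'C_t\big)=-\frac d{dt}\log\det C_t.$$

Thus $\tau(\log H)=-\log\det C$.

Finally, on $\mathcal G_n$ take $\Sigma_n=h(H)$ with $h(x)=1/\max\{x,\epsilon\}$. The operators $H$ are uniformly bounded and almost all balls are trees. Uniform polynomial approximation of $h$ and $\log h$ gives both limits. ∎

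**Proof of Proposition 1.** *Step 1: bounded transformations.* Assume that the entries of $\phi$ are uniformly bounded, so that $K=\mathbb E\Phi\Phi^T$. Fix $\beta>0$ and draw $y\sim N(\beta\phi,\Sigma_n)$. By Lemma 5 and the formula for Gaussian relative entropy,

$$\frac1n\mathrm{KL}\big(P_y\,\|\,\gamma^{\otimes V}\big)\to D_\beta:=\frac{\beta^2}{2m}\mathbb E|\Phi|^2-\frac12\log\det C.$$

Let $Y=\beta\Phi+Z$, where $Z\sim N(0,C)$ is independent of $(X,\Phi)$. For bounded Lipschitz $F$, the mean of $n^{-1}\sum_sF(x_s,y[s])$ tends to $\mathbb EF(X,Y)$ by Lemma 5. Its variance is $O(1/n)$ by the Gaussian Poincaré inequality. Hence, for each $k$, the type $\nu_y$ tends in probability to the law of $(\omega(X),\bar Y)$.

Let $E$ be the set of $y$ whose type lies in a small neighborhood of this law. Lemma 3 bounds $\gamma^{\otimes V}(E)$, and

$$\mathrm{KL}(P_y\|\gamma^{\otimes V})\ge P_y(E)\log\frac1{\gamma^{\otimes V}(E)}-\log2.$$

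Since $J$ is continuous on a finite alphabet, we obtain $D_\beta\ge J(\omega(X),\bar Y)-\Delta_k$. As $k\to\infty$, each relative entropy in (4.1) increases to its unquantized value, which is finite. Therefore $D_\beta\ge J(X,Y)$.

By the chain rule, the unquantized terms are

$$\mathrm{KL}(P_{X,Y}\|P_X\otimes\gamma^{\otimes p})=\tfrac{\beta^2}2\mathbb E|\Phi|^2-\tfrac12\log\det C-I(\Phi;Y\mid X),$$

$$\mathrm{KL}(P_{X_i,Y_i}\|P_{X_i}\otimes\gamma)=\tfrac{\beta^2}2\mathbb E\Phi_i^2-I(\Phi_i;Y_i\mid X_i).$$

So $D_\beta\ge J(X,Y)$ reduces to

$$I(\Phi;Y\mid X)\ge\theta\sum_iI(\Phi_i;Y_i\mid X_i).\tag{5.2}$$

For a bounded random vector $W$ and an independent standard Gaussian vector $\xi$, the ratio $2\beta^{-2}I(W;\beta W+\xi)$ is at most $\operatorname{Tr}\operatorname{Cov}W$ and tends to it as $\beta\to0$ [18]. Apply this conditionally to $C^{-1/2}\Phi$ and to each $\Phi_i$. By dominated convergence, (5.2) gives

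$$\operatorname{Tr}\big(C^{-1}(K-\mathbb E\psi\psi^T)\big)\ge\theta\big(\operatorname{Tr}K-\mathbb E|g|^2\big).$$

This is (5.1).

*Step 2: transformations with small support.* Let $\chi\in\mathbb R^V$ be supported on at most $\delta n$ bins, with $\eta$ and $\delta$ as in Lemma 4. By the fractional form of Hall's theorem, each sample can distribute total weight at most one among its bins so that every bin in the support receives at least $m-1-\eta$. By (1.2),

$$\sum_s\chi[s]^TC^{-1}\chi[s]\ge(m-1-\eta)|\chi|^2.$$

Since $\operatorname{Tr}K(\chi)=m|\chi|^2/n$, it follows that

$$\operatorname{Tr}\big((C^{-1}-\theta I)K(\chi)\big)\ge-\eta\operatorname{Tr}K(\chi).\tag{5.3}$$

*Step 3: general transformations.* We use the standard localization by a slowly varying partition of unity. Call two bins adjacent if they share a sample. Fix $r$, $\eta$ and $L$, and let $S=\{v:|\phi(v)|>L\}$. Then $|S|=O(n/L^2)$. Put

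$$a(v)=\frac\pi2\min\Big\{\frac{\operatorname{dist}(v,S)}r,1\Big\},\qquad\phi'=\phi\sin a,\qquad\phi''=\phi\cos a.$$

Adjacent bins satisfy $1-\cos(a(u)-a(v))=O(r^{-2})$. Hence

$$K(\phi)=K(\phi')+K(\phi'')+O(r^{-2}).$$

The vector $\phi'$ is bounded by $L$. The vector $\phi''$ is supported on at most $(pm)^r|S|$ bins, so (5.3) applies to it when $L$ is large.

Pass to a subsequence along which the empirical law of $(x_s,\phi[s],\phi'[s])$ converges to that of $(X,\Phi,\Phi')$. Steps 1 and 2 give

$$\operatorname{Tr}\big((C^{-1}-\theta I)K\big)\ge R(\Phi')-\eta\operatorname{Tr}K-O(r^{-2}),$$

with a constant independent of $L$. Moreover $|\Phi-\Phi'|\le|\Phi|$ and $\mathbb P(\Phi'\ne\Phi)=O((pm)^r/L^2)$. Since $\Phi\in L^2$, we have $\mathbb E|\Phi-\Phi'|^2\to0$, and thus $R(\Phi')\to R(\Phi)$, as $L\to\infty$. Now let $\eta\to0$ and $r\to\infty$. ∎

### 5.2 From the Inequality to an Admissible Pair

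**Lemma 6.** *Let $N\succeq0$ and $w_i\ge\theta N_{ii}$ for all $i$. Suppose that*

$$\operatorname{Tr}(C^{-1}DND)\ge\sum_iD_{ii}^2w_i$$

*for every subcritical $C$ and every diagonal $D$. Then $N=BB^T$ for a square matrix $B$ with $B_{ii}^2\ge w_i$ for all $i$.*

**Proof.** For $Y\succeq0$ put $y_i(Y)=\inf\{a^TYa:a_i=1\}$. This function is upper semicontinuous, and $0\le y_i(Y)\le Y_{ii}$. Fix $\theta<\theta'<1$ and define

$$h_t(Y)=\operatorname{Tr}\big(Y(N+tI)\big)-\sum_i(w_i+\theta't)\,y_i(Y).$$

We first show that $h_0\ge0$. On matrices of trace one, the slope of $h_t$ in $t$ lies in $[1-\theta',1]$. So if $h_0$ takes a negative value, there are $t>0$ and $Y\ne0$ such that $h_t\ge0$ everywhere and $h_t(Y)=0$.

The set $S=\{i:y_i(Y)>0\}$ is nonempty. Define $Y'$ by

$$u^TY'u=\inf\{a^TYa:a_i=u_i\text{ for }i\in S\}.$$

Then $0\preceq Y'\preceq Y$, the matrix $Y'$ is supported on $S\times S$, and $y_i(Y')=y_i(Y)$ for all $i$. Hence $Y'$ also minimizes $h_t$, and it is positive definite on $S$.

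Restrict all matrices to $S$ and write $Y'=DC^{-1}D$, with $C$ a correlation matrix and $D$ positive diagonal. On positive definite matrices $y_i(Y)=1/(Y^{-1})_{ii}$, so $y_i(Y')=D_{ii}^2$. The vanishing of the gradient of $h_t$ at $Y'$ reads

$$D(N+tI)D=C\operatorname{diag}(\sigma)\,C,\qquad\sigma_i=D_{ii}^2(w_i+\theta't)>0.$$

Its diagonal gives $\theta(C^{\odot2}\sigma)_i=\theta D_{ii}^2(N_{ii}+t)<\sigma_i$. By the Perron–Frobenius theorem, $C$ is subcritical. Extend $C$ by the identity and $D$ by zero. The hypothesis gives $h_0(Y')\ge0$, so $h_t(Y')>0$. This contradiction shows that $h_0\ge0$.

Consider the set of symmetric matrices that dominate $\sum_iw_ia^{(i)}a^{(i)T}$ for some vectors $a^{(i)}$ with $a^{(i)}_i=1$. It is closed and convex. A functional separating $N$ from it would be a matrix $Y\succeq0$ with $h_0(Y)<0$. So $N$ belongs to the set, and there is $B$ with $BB^T\preceq N$ and $B_{ii}^2\ge w_i$.

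Among all such $B$, choose one maximizing $\sum_iB_{ii}^2$. If $BB^T\ne N$, then $BB^T+uu^T\preceq N$ for some $u$ with a nonzero entry $u_i$. Replace column $b_i$ by $b_i\cos\alpha+u\sin\alpha$, whose outer product is at most $b_ib_i^T+uu^T$. A suitable $\alpha$ raises $B_{ii}^2$ to $B_{ii}^2+u_i^2$, contradicting maximality. ∎

We now finish the converse. Let $K(\phi^{(n)})\to K$ with $\phi^{(n)}$ feasible. By tightness we may assume that the empirical laws converge as in Proposition 1. Uniform integrability gives $\mathbb E\Phi=0$, and Fatou's lemma gives $\mathbb E\Phi\Phi^T\preceq K$. Put

$$N=K-\mathbb E\psi\psi^T\succeq0,\qquad w_i=\theta\big(K_{ii}-\mathbb Eg_i^2\big)\ge\theta N_{ii}.$$

Apply Proposition 1 after multiplying feature $i$ by $D_{ii}$. The result is exactly the hypothesis of Lemma 6. That lemma provides $B$ such that $(\psi,B)$ is admissible, so $K\in\mathcal K_X^{(m)}$.

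## 6 Proof of Theorem 1: Achievability by Message Passing

Let $(\psi,B)$ be admissible with $K_{ii}=1$. We construct sample transformations whose covariance is close to $K$. Increasing each $|B_{ii}|$ slightly makes (2.2) strict. We may then approximate $\psi$ by a bounded function with mean zero. These changes move $K$ arbitrarily little.

Put $\psi^k=\mathbb E[\psi\mid\omega(X)]$, $g_i^k=\mathbb E[\psi_i\mid\omega_i(X)]$ and $e_i=\psi_i^k-g_i^k$. As $k\to\infty$, we have $\psi^k\to\psi$ and $g_i^k\to g_i$ in $L^2$. For large $k$ we can therefore define $a_i>0$ and $\lambda<1$ by

$$a_i^2=B_{ii}^2-(m-1)\Big(\mathbb Ee_i^2+\sum_{j\ne i}B_{ij}^2\Big),\qquad\lambda=\max_i\frac{(m-1)\sum_{j\ne i}B_{ij}^2}{B_{ii}^2}.$$

Start from $\mu^0=0$. With $v=v_i(s)$, define messages from samples to bins and from bins to samples by

$$b_i^r(s)=e_i(s)+\sum_{j\ne i}B_{ij}\mu_j^r(s),\qquad B_{ii}\,\mu_i^{r+1}(s)=a_i\zeta_v+\sum_{s'\in v,\ s'\ne s}b_i^r(s').$$

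Here functions of the label are evaluated at the label of the sample. After $r$ rounds, give a bin $v$ of feature $i$ the value

$$\phi(v)=\frac1m\sum_{s\in v}g_i^k(s)+a_i\zeta_v+\sum_{s\in v}b_i^r(s).$$

On the labelled tree, $g_i^k$ is constant on each bin of feature $i$. Thus

$$\phi[o]_i=\psi_i^k(o)+\sum_jB_{ij}\mu_j^r(o)+B_{ii}\big(\mu_i^{r+1}(o)-\mu_i^r(o)\big).\tag{6.1}$$

The message $\mu_i^r(o)$ depends only on the branch through $v_i(o)$, and these branches are independent given the root label. Since $\mathbb E[e_i\mid\omega_i]=0$, induction shows that each $\mu_i^r(o)$ has conditional mean zero given that label. The summands in the recursion are therefore orthogonal.

Taking second moments and using the definition of $a_i$, both sequences $1-\mathbb E(\mu_i^r)^2$ and $\mathbb E(\mu_i^{r+1}-\mu_i^r)^2$ satisfy

$$B_{ii}^2\,u_i^{r+1}=(m-1)\sum_{j\ne i}B_{ij}^2\,u_j^r,\qquad0\le u_i^0\le1.$$

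Both are thus at most $\lambda^r$. By (6.1), uniformly in $k$,

$$\mathbb E_{\mathbb T}\,\phi[o]=0,\qquad\mathbb E_{\mathbb T}\,\phi[o]\phi[o]^T=\mathbb E\big[\psi^k(\psi^k)^T\big]+BB^T+O(\lambda^{r/2}).$$

For fixed $r$, the vector $\phi[s]$ is a bounded function of a ball around $s$, and neither the bound nor the radius depends on $k$. Choose $r$ large and then $k$ large. By Lemma 2, the same construction on $\mathcal G_n$ eventually has empirical mean as close to zero, and $K(\phi)$ as close to $K$, as we wish. Centering and rescaling show that $\operatorname{dist}(K,\hat{\mathcal K}_{n,m})\to0$ almost surely.

The set $\mathcal K_X^{(m)}$ is bounded, so finite nets make this convergence uniform in $K$. Together with Section 5, this proves Hausdorff convergence in probability. Every point in the closure of $\mathcal K_X^{(m)}$ is then a limit of feasible matrices along regular data, and so lies in $\mathcal K_X^{(m)}$ by Section 5. Hence the set is compact. ∎

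## 7 Discussion

With $m$ samples per bin, sample MCPCA solves a relaxed population problem in the limit. A transformed feature may depend on the other features and on noise, subject only to (2.1). This one constraint yields the bias, the perfect fit threshold and the condition for consistency. For one component it also yields a threshold for learning the transformations.

Our results concern the global optimum of the binned problem. They do not describe the local optima that coordinate ascent may reach, or the piecewise linear interpolation used in [1]. For dependent variables and $q\ge2$, the limit is a variational formula that we have not reduced to a closed form.

The assumption of a bounded copula density covers Gaussian vectors truncated to a box, but not untruncated correlated Gaussian vectors. Its main use is in Lemma 4, which controls transformations concentrated on a few bins. Extending that lemma to unbounded densities remains open.
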